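\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Perr}{\mathrm{Pr}_{err}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\begin{document}

\title{Storage Capacity of Two Vector-Neuron Models:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-step recognition of a distorted random pattern in the Potts-glass neural network (PGNN) and the parametrical neural network PNN-2, with $N$ neurons and $p$ patterns. The neuron dimension $q$ and the distortion levels are fixed, and the mean signal is positive. For PGNN we give a short proof of both estimates of Kryzhanovsky, Litinskii and Mikaelian: the storage capacity and, for $p\ge N^{2/3}$, the error bound with its prefactor $\sqrt{Np}$. When $q\ge3$ the exponent $2/3$ cannot be lowered. The proof rests on one Taylor expansion and one integral. For PNN-2 with $q\ge2$ it gives their estimates with $q^2/2$ in place of $q^2$. We show that both capacities obtained here are asymptotically exact, so this correction is necessary.
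\end{abstract}

\section{Introduction}

The Hopfield model (HM) with $N$ binary neurons recalls a given one of $p$ random patterns without error up to $p\approx N/(2\ln N)$ \cite{McE}, \cite{Bov}. Neurons with more states do much better, as Kanter found for the {\it Potts-glass neural network} (PGNN) \cite{Kan}. Kryzhanovsky, Litinskii and Mikaelian \cite{KLM} described PGNN and their {\it parametrical neural network} PNN-2 by means of $q$-dimensional vector-neurons. Their main result is a pair of estimates, for the probability of a recognition error and for the storage capacity:
\begin{equation}\label{err}
\Perr\le C\sqrt{Np}\,\exp\left(-\frac{\kappa N}{2p}\right),
\end{equation}
\begin{equation}\label{cap}
p_c=\frac{\kappa N}{2\ln N}.
\end{equation}
The factor $C$, independent of $N$ and $p$, is left implicit in \cite{KLM}. For PGNN with distortion probability $b$,
\begin{equation}\label{kap}
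\kappa=\frac{q(q-1)}2(1-\bar b)^2,\qquad \bar b=\frac{q}{q-1}\,b.
\end{equation}
For PNN-2 with phase and frequency distortion probabilities $a$ and $b$, they give $\kappa=q^2(1-2a)^2(1-b)^2$.

These authors have two derivations. Both split the internal noise into $(N-1)(p-1)$ terms and treat them as independent. In \cite{KLM} the tail of the sum is replaced by a normal tail. In \cite{PNN} the Chernoff bound is optimized, which gives the prefactor $N$ instead of $\sqrt{Np}$. The difference matters: at $p=p_c$ the prefactor $N$ gives the trivial bound $1$, while (\ref{err}) tends to zero.

Neither derivation is complete. In general the terms are only uncorrelated, as noted in \cite{Lit}, so their exponential moment does not factorize. Moreover, asymptotic normality says nothing about probabilities of order $1/N$. For HM the classical treatment \cite{McE} therefore uses a large-deviation refinement of the central limit theorem. Rigorous capacity bounds for Potts networks were given by L\"owe and Vermet \cite{LV}. We have not been able to consult that text, and we claim no priority for the value of the PGNN capacity.

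Our proof replaces $e^z$ in the Chernoff bound by
$$f(z)=\frac{e^z}{\cosh z}=1+\tanh z.$$
Under this function the contribution of each pattern can be exchanged for a normal variable with a small {\it relative} error. The integral of $1/\cosh z$ then supplies the prefactor. No limit theorem, change of measure or optimization is needed, and one calculation serves both models.

Throughout, $q$, $a$ and $b$ are fixed, the mean signal is positive, and $N\to\infty$. In Section II we prove for PGNN that (\ref{err}) holds for all $p\ge N^{2/3}$, and that $\Perr\to0$ for all $p\le p_c$. In Section III we obtain the same for PNN-2, but with half the published $\kappa$ when $q\ge2$. Section IV, which these proofs do not use, shows that both departures from \cite{KLM} are forced. The published capacity of PNN-2 is false for $q\ge2$, and for $q\ge3$ the exponent $2/3$ cannot be lowered.

{\bf Note.} Exchanging summands one at a time is Lindeberg's method \cite{Lin}. Eichelsbacher and L\"owe \cite{EL} applied it to quotients of exponential moments and obtained logarithmic tail asymptotics. The idea of recovering the prefactor by a better test function than the exponential is also known, see \cite{Pin}. We combine these two ideas through the choice of $f$.

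\section{Potts-glass neural network}

\subsection{Vector formalism}

Let $q\ge2$, and let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\mathrm R^q$. The states of a neuron are the Potts vectors
$$\mathbf d_l=\mathbf e_l-\frac1q\sum_{k=1}^q\mathbf e_k,\qquad
(\mathbf d_k,\mathbf d_l)=\delta_{kl}-\frac1q.$$
The patterns are $X^{(\mu)}=(\x_1^{(\mu)},\dots,\x_N^{(\mu)})$, $\mu=1,\dots,p$. All their coordinates are independent and uniformly distributed over the states.

The input $\tilde X=(\tilde\x_1,\dots,\tilde\x_N)$ is obtained from $X^{(m)}$ by changing each coordinate to a different state with probability $b<(q-1)/q$. The changes are independent of each other and of the remaining patterns. Hebbian interconnections produce the local field
\begin{equation}\label{field}
\h_i=\frac1N\sum_{\mu=1}^p M_\mu\,\x_i^{(\mu)},\qquad
M_\mu=\sum_{j\ne i}(\x_j^{(\mu)},\tilde\x_j).
\end{equation}
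The $i$th neuron moves to a state $\y$ that maximizes $(\y,\h_i)$, with any rule for ties. As in \cite{KLM}, \cite{Lit}, $\Perr$ is the probability that one simultaneous update of all neurons fails to return $X^{(m)}$.

\subsection{Signal and noise}

Fix $X^{(m)}$, a neuron $i$, and one of the $r=q-1$ {\it rivals} $\y\ne\x_i^{(m)}$. This rival can win only if $Z\ge0$, where
\begin{equation}\label{Z}
Z=N(\y-\x_i^{(m)},\h_i)=\sum_{\mu\ne m}u_\mu M_\mu-M_m
\end{equation}
and $u_\mu=(\y-\x_i^{(m)},\x_i^{(\mu)})$. Put $n=N-1$. The signal $M_m$ is a sum of $n$ independent terms with mean $s=(q-1)/q-b>0$.

Let $\mu\ne m$. Given the input, $M_\mu$ is a sum of $n$ independent centered terms of variance $(q-1)/q^2$, whose law does not depend on the input. The factor $u_\mu$ equals $+1$ or $-1$ with probability $1/q$ each, and $0$ otherwise. It involves only the $i$th coordinate of $X^{(\mu)}$, so it is independent of $M_\mu$.

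We keep the contribution of each pattern whole, setting $\eta_\mu=u_\mu M_\mu$ for $\mu\ne m$ and $\eta_m=ns-M_m$. Then
$$Z=\eta_1+\dots+\eta_p-ns,$$
and the $\eta_\mu$ are independent and centered. For $\mu\ne m$ they are symmetric and have variance $nv$, where $v=2(q-1)/q^3$. The constant (\ref{kap}) is exactly $\kappa=s^2/v$.

All terms of the sums $M_\mu$ lie in $[-1,1]$. By Hoeffding's lemma \cite{Hoe}, any such variable $\zeta$ satisfies $Ee^{\lambda(\zeta-E\zeta)}\le e^{\lambda^2/2}$. Taking $\lambda=\pm1/\sqrt n$, we get for every $\mu$
\begin{equation}\label{mom}
E\exp\left(|\eta_\mu|/\sqrt n\right)\le2\sqrt e.
\end{equation}
Let $g_1,\dots,g_p$ be centered normal variables of variance $nv$, independent of each other and of everything else. Since $v\le1$, they also satisfy (\ref{mom}).

\subsection{Storage capacity of PGNN}

The function $f=1+\tanh$ satisfies $0<f<2$ and $f'=f(2-f)$. Hence $f(z+\tau)\le e^{2|\tau|}f(z)$, and each ratio $c_k=f^{(k)}/(k!f)$ is a polynomial in $f$, and so is bounded. Taylor's formula gives, uniformly in $z$ and $\tau$,
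\begin{equation}\label{tay}
\frac{f(z+\tau)}{f(z)}=1+\sum_{k=1}^3c_k(z)\tau^k+O\left(\tau^4e^{2|\tau|}\right).
\end{equation}

Let $t>0$ be such that $\varepsilon=t\sqrt n$ is below a small absolute constant. Average (\ref{tay}) with $\tau=t\eta_\mu$ and with $\tau=tg_\mu$. In both cases $E\tau=0$, and (\ref{mom}) gives $E|\tau|^ke^{2|\tau|}=O(\varepsilon^k)$ for $k\le4$. So both averages are $1+O(\varepsilon^2)$. For $\mu\ne m$ they differ only by $O(\varepsilon^4)$, because the first three moments of $\eta_\mu$ and $g_\mu$ coincide. Thus, uniformly in $z$,
\begin{equation}\label{swap}
\frac{Ef(z+t\eta_\mu)}{Ef(z+tg_\mu)}=
\begin{cases}1+O(\varepsilon^4),&\mu\ne m,\\ 1+O(\varepsilon^2),&\mu=m.\end{cases}
\end{equation}

Now exchange the $\eta_\mu$ for the $g_\mu$ one at a time, applying (\ref{swap}) with the other summands held fixed. Since $f(z)\ge1$ for $z\ge0$,
$$\Prob\{Z\ge0\}\le Ef(tZ)\le e^{O(\varepsilon^2+p\varepsilon^4)}\,Ef(tG),$$
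where $G$ is normal with mean $-ns$ and variance $npv$.

Take $t=s/(pv)$. For $p\ge N^{2/3}$ we have $\varepsilon=O(N^{-1/6})$ and $p\varepsilon^4=O(N^2/p^3)$, so the exchange costs only a bounded factor. The exponent in the density of $G$ satisfies
$$\frac{(z+ns)^2}{2npv}\ge\frac{\kappa n}{2p}+tz,$$
and $f(tz)e^{-tz}=1/\cosh tz$ has integral $\pi/t$. Therefore
\begin{equation}\label{int}
Ef(tG)\le\frac{e^{-\kappa n/(2p)}}{\sqrt{2\pi npv}}\cdot\frac\pi t
=\sqrt{\frac{\pi p}{2\kappa n}}\;e^{-\kappa n/(2p)}.
\end{equation}
Summing over the $N$ neurons and their $r$ rivals gives (\ref{err}).

If $p<N^{2/3}$, add independent noise terms to $Z$ until there are $\lceil N^{2/3}\rceil$ patterns. Their sum is symmetric, so $\Prob\{Z\ge0\}$ falls by at most a factor of two. Finally, the right-hand side of (\ref{err}) increases with $p$ and equals $C\sqrt{\kappa/(2\ln N)}$ at $p=p_c$. We have proved the following.

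\medskip
{\bf Theorem 1.} {\it Consider PGNN with fixed $q\ge2$ and $0\le b<(q-1)/q$, and let $\kappa$ be given by (\ref{kap}). There is a constant $C$ such that, for all large $N$, the bound (\ref{err}) holds for every $p\ge N^{2/3}$. For smaller $p$ it holds with $\lceil N^{2/3}\rceil$ in place of $p$. In particular, $\Perr=O(1/\sqrt{\ln N})$ uniformly for $p\le p_c$.}
\medskip

At $q=2$ we recover the HM capacity $N(1-2b)^2/(2\ln N)$. For undistorted inputs the gain over HM is Kanter's factor $q(q-1)/2$.

{\bf Note on the constant.} If $p/N^{2/3}\to\infty$, the cost of the exchange tends to $1$. We may also use $f(L^2tZ+L)/f(L)$ instead of $f(tZ)$, with $L$ fixed, applying (\ref{swap}) with $L^2t$ for $t$. By dominated convergence, $\pi/t$ in (\ref{int}) is then replaced by $I_L/t$, where $I_L\to1$ as $L\to\infty$. So in this range one can take $C=r/\sqrt{2\pi\kappa}+o(1)$, the constant that the normal approximation predicts.

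{\bf Note on sequential updating.} Theorem 1 also holds for one sweep through the neurons in a fixed order. Until the first error, neuron $i$ sees $\tilde X$ with the earlier coordinates corrected. This input is still independent of the other patterns, and the corrections can only increase $M_m$.

\section{Parametrical neural network}

\subsection{Vector formalism for PNN-2}

A neuron now has the $2q$ states $\pm\mathbf e_l$, and the patterns are again independent and uniform. In each coordinate of the input the sign is reversed with probability $a<1/2$. Independently, the index $l$ is changed with probability $b<1$.

The local field is still (\ref{field}). The neuron selects the component of $\h_i$ of largest modulus, together with its sign. This again amounts to maximizing $(\y,\h_i)$ over the states $\y$.

For $q=1$, $b=0$ this network is HM, and Theorem 1 already gives the value $\kappa=(1-2a)^2$ stated in \cite{KLM}. From now on $q\ge2$.

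\subsection{Storage capacity of PNN-2}

Write $\x=\x_i^{(m)}$. As rivals it is enough to take the $r=2(q-1)$ states orthogonal to $\x$. Indeed, if $\x$ strictly beats both $\y$ and $-\y$, then $(\x,\h_i)>0$, and $\x$ beats $-\x$ too.

For these rivals (\ref{Z}) is unchanged. For $\mu\ne m$ the factor $u_\mu$ equals $1$ when $\x_i^{(\mu)}\in\{\y,-\x\}$, equals $-1$ when $\x_i^{(\mu)}\in\{-\y,\x\}$, and vanishes otherwise. So its law is the same as in PGNN. The terms of $M_\mu$ are centered, lie in $[-1,1]$ and have variance $1/q$. Hence Section II applies word for word with
$$s=(1-2a)(1-b),\qquad v=2/q^2.$$

{\bf Theorem 2.} {\it For PNN-2 with fixed $q\ge2$, $0\le a<1/2$ and $0\le b<1$, all conclusions of Theorem 1 hold with}
\begin{equation}\label{kap2}
\kappa=\frac{q^2}2(1-2a)^2(1-b)^2.
\end{equation}

This is half the value in \cite{KLM}. The factor is lost in Eq.~(12) of \cite{PNN}, which keeps only the event that the correct amplitude changes sign. But an error also occurs when another amplitude overtakes the correct one, and the difference of two amplitudes has twice the noise variance.

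The case $q=2$, $a=b=0$ offers a check. A rotation by $45^\circ$ turns the states into $(\pm1,\pm1)/\sqrt2$. The network becomes HM with $2N$ neurons, without the couplings inside each pair. One then expects the capacity $N/\ln N$, which agrees with (\ref{kap2}), whereas \cite{KLM} gives $2N/\ln N$.

\section{Exactness of the estimates}

Here we treat both models together, with $\kappa=s^2/v$ as in Theorems 1 and 2. By $g$ we denote a standard normal variable.

\subsection{Loading above the capacity}

We combine (\ref{tay}) with the usual second-moment argument. Fix $\delta>0$ and let $p\ge(1+\delta)p_c$. Choose $\gamma$ with $1/(1+\delta)<\gamma<1$, and put
$$\theta=\sqrt{2\gamma\ln N},\quad B=\sqrt{n(p-1)v},\quad t=\frac{\ln N}B.$$
With $\varepsilon=t\sqrt n$ as before, $p\varepsilon^3\to0$ and $pt^2\to0$ uniformly in $p$.

The signal at each neuron differs by at most $1$ from $\sum_{j=1}^N(\x_j^{(m)},\tilde\x_j)$. By Chebyshev's inequality, with probability tending to one all $N$ signals are at most $ns+N^{2/3}$. For large $N$ this is less than $(\theta-1)B$, since $\gamma(1+\delta)>1$. We condition on any $X^{(m)}$ and $\tilde X$ with this property.

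Choose one rival at each neuron $i$, denote the corresponding noise terms by $\eta_{\mu i}$, and set
$$F_i=f\Big(t\sum_{\mu\ne m}\eta_{\mu i}-\theta\ln N\Big),\qquad W=\sum_{i=1}^NF_i.$$
If the pattern is recognized, the noise at each neuron is at most the signal there. Then $W\le Nf(-\ln N)\le2/N$. We show that, on the contrary, $W$ is large.

By (\ref{swap}), $EF_i=(1+o(1))w$, where
$$w=Ef\big((g-\theta)\ln N\big)\ge\Prob\{g\ge\theta\}=N^{-\gamma+o(1)}.$$
Hence $EW\to\infty$.

Let $i\ne k$. Expand $\eta_{\mu i}\eta_{\mu k}$ as a sum over $j\ne i$ and $j'\ne k$. Each term is a product of four centered factors of modulus at most $1$, which depend on the coordinates $i,j,k,j'$ of $X^{(\mu)}$ respectively. Its mean vanishes unless $j=k$ and $j'=i$. So $|E\eta_{\mu i}\eta_{\mu k}|\le1$.

Multiply two copies of (\ref{tay}), and bound the terms of order three and higher by (\ref{mom}) and the Cauchy--Schwarz inequality. Uniformly in $z$ and $z'$,
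\begin{multline*}
\frac{E\left[f(z+t\eta_{\mu i})f(z'+t\eta_{\mu k})\right]}{f(z)f(z')}\\
=1+\big(c_2(z)+c_2(z')\big)v\varepsilon^2+O(t^2+\varepsilon^3).
\end{multline*}
The same formula holds for two independent centered normal variables of variance $nv$. The pairs $(\eta_{\mu i},\eta_{\mu k})$ are independent for different $\mu$, so we can exchange them one at a time. This gives $EF_iF_k=(1+o(1))w^2$, uniformly in $i\ne k$. Since $F_i^2\le2F_i$,
$$EW^2\le2EW+(1+o(1))(EW)^2.$$
By Chebyshev's inequality $W/EW\to1$ in probability, so $\Prob\{W\le2/N\}\to0$. All these estimates are uniform in the conditioning.

\medskip
{\bf Theorem 3.} {\it Under the assumptions of Theorem 1 or Theorem 2, for every fixed $\delta>0$, $\Perr\to1$ uniformly for $p\ge(1+\delta)p_c$.}
\medskip

In particular, for $q\ge2$ PNN-2 fails with probability tending to one at the published capacity $2p_c$. For $a=b=0$ the pattern is then not even a fixed point, so further updates cannot help.

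\subsection{Very small loading}

Let $q\ge3$ and $p=\lfloor N^\beta\rfloor$, where $1/2<\beta<2/3$. We show that (\ref{err}) fails for every $C$. Only here do we use the Cram\'er--Feller theorem \cite{Fel}: if $S$ is a sum of independent centered variables of modulus at most $1$, and $S$ has variance $B^2$, then
$$\Prob\{S>\theta B\}/\Prob\{g>\theta\}\to1$$
whenever $\theta\ge1$ and $\theta^3/B\to0$.

Fix one neuron and one rival. The number $K$ of $\mu\ne m$ with $u_\mu\ne0$ is binomial with parameters $p-1$ and $2/q<1$, and is independent of $M_m$. By the central limit theorem and Chebyshev's inequality, the event
$$K\ge\frac{2p}q\left(1+p^{-1/2}\right),\qquad M_m\le ns+2\sqrt n$$
has probability bounded away from zero.

Condition on an input and on values $u_\mu$ in this event. The noise is then a sum of $nK$ independent centered terms of modulus at most $1$. Its variance $B^2=nKqv/2$ is of order $Np$ and is at least $npv(1+p^{-1/2})$. The threshold $\theta=(ns+2\sqrt n)/B$ is of order $\sqrt{N/p}$, so $\theta^3/B=O(N/p^2)\to0$. Also
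$$\theta^2\le\frac{\kappa N}p-(\kappa+o(1))\frac N{p^{3/2}}.$$
Noise above $\theta B$ causes an error. Since $N/p^{3/2}$ grows as a positive power of $N$, we conclude that
$$\Perr\ge\exp\left(-\frac{\kappa N}{2p}+\Big(\frac\kappa2+o(1)\Big)\frac N{p^{3/2}}\right).$$
This contradicts (\ref{err}). Thus for $q\ge3$ the exponent $2/3$ in Theorems 1 and 2 cannot be lowered. We make no such claim for $q=2$.

\section{Conclusions}

For fixed $q$ and fixed distortion with positive mean signal, the one-step capacity of both networks is determined by two numbers, the signal $s$ and the noise variance $v$. Asymptotically it equals $Ns^2/(2v\ln N)$. The function $1+\tanh z$ turns the signal-to-noise calculation into a proof, and retains the prefactor $\sqrt{Np}$ for $p\ge N^{2/3}$. The PGNN capacity of \cite{KLM} is confirmed. For undistorted inputs and $q\ge2$, the advantage of PNN-2 over PGNN is the factor $q/(q-1)$.

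\end{document}
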